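\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pO}{p_\theta^{ODE}}
\newcommand{\pS}{p_\theta^{SDE}}
\newcommand{\FO}{\mathcal F^{ODE}}
\newcommand{\FS}{\mathcal F^{SDE}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Network-independent bounds on the ODE-SDE gap in score-based diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based diffusion model can be sampled with an ordinary or a stochastic differential equation (ODE or SDE), and for a learned score the two samplers have different laws. Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb bounded this gap by the log-Fokker--Planck residual of the learned potential. Their bound is posed on a bounded domain, requires the network to match the unknown SDE log-density on the boundary, and has a constant that is exponential in second derivatives of the network. We remove these restrictions. If the variance of the residual under the SDE sampler, together with a terminal mismatch term, is less than $\delta$, then the total variation distance between the samplers on $\R^d$ is at most $C\sqrt{d\delta}$, where $C$ depends only on the forward SDE. The potential need not be normalisable, and no bound on its Hessian is assumed. The factor $\sqrt d$ disappears under a one-sided Hessian bound that exact scores of the standard models satisfy. In the Wasserstein 2-distance we obtain the rate $\delta^{1/2}$ for Lipschitz scores and, up to a logarithm, the rate $\delta^{1/4}$ under a tail condition alone. Examples show that each of these exponents of $\delta$ is optimal.
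\end{abstract}

\section{Introduction}

Score-based diffusion models \cite{Song} add noise to data with an SDE and generate samples by undoing this process with a learned score. The reversal can be carried out by a reverse SDE or by the probability flow ODE. With the exact score the two have the same marginals. With a learned score they do not, and so likelihoods computed from the ODE need not describe the samples drawn from the SDE.

Deveney et al.\ \cite{Dev} traced this gap to the failure of the learned log-density, or potential, to solve the log-Fokker--Planck equation. Their Theorem 1 bounds the Wasserstein 2-distance between the samplers in terms of the mean squared residual of that equation on a bounded domain. It assumes that the potential equals the log-prior at the terminal time and equals the log-density of the SDE sampler on the boundary. The constant grows exponentially with bounds on the Laplacians of both the potential and the SDE log-density. The SDE log-density is unknown, and both Laplacians change during training. The theorem therefore leaves open whether the gap closes along every sequence of networks whose residuals tend to zero. We show that it does, provided that the residual is measured on samples of the SDE.

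\textbf{Our contributions}: We work on $\R^d$ with a residual $\cR$ that can be estimated from SDE samples without any normalising constant. No boundary or terminal condition is imposed on the network. We prove that the total variation gap is at most $C\sqrt{d\,\cR}$, with $C$ independent of the network, the prior, the data and the dimension. For semiconvex potentials we improve this to $C\sqrt{\cR}$. We then bound the Wasserstein 2-distance by the same residual, and show by examples that the exponents of $\cR$ cannot be increased.

\subsection{Related work}

The closest result is \cite[Theorem 1]{Dev}, which we cite in its arXiv version. A variant for conditional models appears in \cite[Theorem 3.1]{Chen}. Both are stated with the bound $C\delta$, where $\delta$ bounds the mean squared residual. The proof in \cite{Dev} bounds the square of an $L^2$ score error by $C\delta$, and its second step is linear in that error. The rate this argument supports is thus $\sqrt\delta$. Section \ref{sec:examples} shows that the linear rate cannot hold with a uniform constant, even for quadratic potentials with bounded coefficients.

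Shi et al.\ \cite{Shi} extend the energy estimate of \cite{Dev} to weighted norms, keeping the boundary condition and the dependence on derivatives of the network. Albergo and Vanden-Eijnden \cite{NETS} bound the Kullback--Leibler divergence of an ODE or SDE sampler from a prescribed normalised density by the square root of a residual loss, with no regularity constant. Applied to both samplers and combined with Pinsker's inequality, this gives a total variation gap of order $\delta^{1/4}$. That argument needs the residual to be small under both sampler laws, and it involves the normalising constants. We obtain order $\delta^{1/2}$ from the SDE law alone.

Other works compare the ODE sampler with the data. Small score matching error does not suffice for convergence in total variation \cite{Li}. Available guarantees also use errors in derivatives of the score \cite{Lu,Li} or bounds on derivatives of the network \cite{Huang,Cont}. Lai et al.\ \cite{Lai} use a score-Fokker--Planck residual, with an additive constant that depends on the regularity of the network.

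Several of our tools are classical. Treating the residual as a Feynman--Kac weight underlies Jarzynski's equality, as used in \cite{NETS}. The Fisher information identities and the Bochner formula belong to the Bakry--\'Emery calculus \cite{BGL}. The extra quartic dissipation produced by power weights is familiar from refined convex Sobolev inequalities \cite{AD}, and bounding the fourth power of a score by the square of its derivative goes back to McKean \cite{McK}. Passing from a velocity error to a Wasserstein bound by Gronwall's inequality is standard, see \cite{Kwon}. Our contribution to the method is a pair of coupled estimates, for the network and for an auxiliary cutoff, which close without any bound on the network.

\subsection{Outline}

Section \ref{sec:models} introduces the dynamics and the residual. Section \ref{sec:results} proves the upper bounds, and Section \ref{sec:examples} shows that their rates are optimal. Three auxiliary lemmas are proved in the appendices.

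\section{Score-based diffusion models}\label{sec:models}

\subsection{Assumptions and notation}

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. The symbols $D$, $D^2$ and $\Delta$ denote the spatial Jacobian, Hessian and Laplacian, and $M(z,z)=z\cdot Mz$ for a matrix $M$. For probability densities $p,q$ we set $\TV(p,q)=\frac12\|p-q\|_{L^1}$ and denote their Wasserstein 2-distance by $W_2(p,q)$. The variance $\Var_pF=\inf_{c\in\R}\int(F-c)^2p\,dx$ may be infinite. The open ball of radius $n$ about the origin is $B_n$.

\begin{assumptions}\label{ass}
The drift $f\colon\R^d\times[0,T]\to\R^d$, the diffusion coefficient $g\colon[0,T]\to[g_{\min},g_{\max}]\subset(0,\infty)$ and the potential model $\phi_\theta\colon\R^d\times[0,T]\to\R$ are smooth. There are finite constants $K$ and $\Lambda$ such that
\[
|f|+|\nabla\phi_\theta|\le K(1+|x|),\qquad \|Df\|\le\Lambda,\qquad |\nabla(\nabla\cdot f)|\le\Lambda\sqrt d .
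\]
The prior $\pi$ is a smooth positive probability density with finite second moment.
\end{assumptions}

Apart from the two bounds involving $\Lambda$, these conditions are also imposed in \cite{Dev}. Those two bounds are automatic on a bounded domain, and they hold on $\R^d$ for affine drifts. The constant $K$ prevents explosion and does not enter the estimates of Theorem \ref{thm:tv}.

\subsection{Particle dynamics and mean-field equations}

The forward SDE is $dx_t=f(x_t,t)\,dt+g(t)\,dW_t$. Using $\nabla\phi_\theta$ as the score gives the two samplers
\[
dx_t=(f-g^2\nabla\phi_\theta)(x_t,t)\,dt+g(t)\,d\bar W_t,\qquad
\frac{dx_t}{dt}=\big(f-\tfrac12g^2\nabla\phi_\theta\big)(x_t,t),
\]
where $\bar W$ is a reverse-time Brownian motion. Both run backwards from $x_T\sim\pi$. Their densities $\pS$ and $\pO$ solve $\FS\pS=0$ and $\FO\pO=0$, where
\begin{align*}
\FS m&=\partial_tm+\nabla\cdot\big((f-g^2\nabla\phi_\theta)m\big)+\tfrac12g^2\Delta m,\\
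\FO m&=\partial_tm+\nabla\cdot\big((f-\tfrac12g^2\nabla\phi_\theta)m\big).
\end{align*}
Both densities are smooth and positive on $\R^d\times[0,T]$. For the SDE this follows from local parabolic regularity and the strong maximum principle. For the ODE it holds because the flow is a smooth diffeomorphism.

\subsection{The residual along the SDE sampler}

The pointwise log-Fokker--Planck residual and the terminal mismatch are
\[
r_\theta=\partial_t\phi_\theta+\nabla\cdot f+f\cdot\nabla\phi_\theta-\tfrac12g^2\big(|\nabla\phi_\theta|^2+\Delta\phi_\theta\big),\qquad
b_\theta=\log\pi-\phi_\theta(\cdot,T).
\]
For $t\in[0,T)$ we define
\begin{equation}\label{eq:R}
\cR(\theta,t)=\int_t^T\Var_{\pS(\cdot,s)}r_\theta(\cdot,s)\,ds+\Var_\pi b_\theta+\int|\nabla b_\theta|^2\pi\,dx .
\end{equation}
Adding a function of time to $\phi_\theta$ changes neither the samplers nor $\cR$.

The residual $\tilde R$ of \cite{Dev} is the average of $r_\theta^2$ over $\Omega\times[t,T]$ for a bounded domain $\Omega$. Under the terminal condition $b_\theta=0$ assumed there,
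\[
\cR(\theta,t)\le (T-t)\operatorname{Vol}(\Omega)\,\|\pS\|_{L^\infty(\Omega\times[t,T])}\,\tilde R+\int_t^T\!\!\int_{\R^d\setminus\Omega}r_\theta^2\,\pS\,dx\,ds .
\]
The last term takes the place of the boundary condition. Some information outside $\Omega$ is needed to compare the laws on $\R^d$, since both samplers visit that region.

\section{Theoretical results on the ODE-SDE gap}\label{sec:results}

\subsection{The ODE-SDE gap in total variation}

\begin{theorem}\label{thm:tv}
Let Assumptions \ref{ass} hold, let $t\in[0,T)$, and suppose that $\cR(\theta,t)<\delta$.
\begin{enumerate}
\item[(i)] There is a constant $C$ depending only on $T,g_{\min},g_{\max}$ and $\Lambda$ such that
\[
\TV\big(\pO(\cdot,t),\pS(\cdot,t)\big)\le C\sqrt{d\,\delta}.
\]
\item[(ii)] Suppose also that $D^2\phi_\theta(\cdot,s)\succeq-\kappa(s-t)^{-1}\mathrm{Id}$ for some $\kappa\ge0$ and all $s\in(t,T]$. Then
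\[
\TV\big(\pO(\cdot,t),\pS(\cdot,t)\big)\le C\sqrt{\delta},
\]
where $C$ depends only on $T,g_{\min},g_{\max},\Lambda$ and $\kappa$.
\end{enumerate}
\end{theorem}

The difficulty is that the residual is known to be small only where the SDE goes, while ODE trajectories might cross regions that the SDE rarely visits. We therefore multiply $e^{\phi_\theta}$ by a cutoff that suppresses such regions, and show that the product almost solves both mean-field equations. For the ODE this requires second derivatives of the cutoff. Step III bounds these in terms of the Hessian of the network, and Step IV bounds that Hessian in terms of the cutoff.

\begin{proof}
\textbf{Step I: Normalisation.} Put $a=g^2/2$ and $A=\int_t^Ta$, and use the variables $x/\sqrt A$ and $A^{-1}\int_t^sa$ in place of $x$ and $s$. The time interval becomes $[0,1]$, the diffusion coefficient becomes $\sqrt2$, the drift becomes $\sqrt Af/a$, and the pointwise residual becomes $Ar_\theta/a$. Total variation is unchanged, and $\cR,\Lambda,\kappa$ increase at most by factors depending on $T,g_{\min},g_{\max}$. We may therefore assume that $T=1$ and $g^2=2$, and estimate the gap at time $0$. From now on $t$ is the running time. We write $\mu=\pS$ and $q=\pO$, with subscripts for time.

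On $B_1\times[0,1]$ the function $r_\theta$ is bounded and $\mu$ is bounded below. Hence the mean $\int r_\theta\,\mu_t\,dx$ is bounded in absolute value by a multiple of $1+(\Var_{\mu_t}r_\theta)^{1/2}$, and it lies in $L^2(0,1)$. Choose a smooth function $c(t)$ with $c(1)=\int b_\theta\pi\,dx$ and with $-c'$ sufficiently close to this mean in $L^2(0,1)$. Set
\[
u=\phi_\theta+c,\qquad \rho=e^u,\qquad r=r_\theta+c',\qquad b=b_\theta-c(1).
\]
Then $\rho_1=\pi e^{-b}$ and
\begin{equation}\label{eq:eps}
\varepsilon^2:=\int_0^1\!\!\int r^2\mu\,dx\,dt+\int(b^2+|\nabla b|^2)\,\pi\,dx<\delta .
\end{equation}
We do not assume that $\rho$ is integrable. It satisfies $\partial_t\rho+\nabla\cdot(f\rho)-\Delta\rho=r\rho$. With $\cK=\partial_t+\Delta+f\cdot\nabla$, the product rule gives
\begin{equation}\label{eq:conj}
\FS(\rho G)=\rho\,(\cK G+rG),\qquad
\FO(\rho G)=\rho\,\big(\partial_tG+(f-\nabla u)\cdot\nabla G+rG\big).
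\end{equation}
In the rest of this proof, $C$ and the constants implicit in $\lesssim$ depend only on $\Lambda$, and in case (ii) on $\kappa$. The symbol $o(1)$ refers to the limit $n\to\infty$ with everything else fixed.

\textbf{Step II: Construction of the cutoff.} Fix $n\ge1$. Take $\chi\in C_c^\infty(B_{2n};[0,1])$ with $\chi=1$ on $B_n$, and let $V_0=(r^2+n^{-2})^{1/2}$. Let $h$ solve
\[
\cK h=V_0h\ \text{ in }B_{2n}\times[0,1],\qquad h=0\ \text{ on }\partial B_{2n}\times[0,1],\qquad h(\cdot,1)=\chi\,e^{-\sqrt{b^2+n^{-2}}}.
\]
In reverse time this is a linear parabolic problem with smooth coefficients and data compatible to all orders, so it has a smooth solution \cite[Chapter IV]{LSU}. The weak and strong maximum principles give $0\le h\le1$, with $h>0$ on $\overline{B_n}\times[0,1]$. By \eqref{eq:conj},
\[
\FS(\mu-\rho h)=-\rho h\,(V_0+r)\le0 .
\]
Also $\mu-\rho h\ge0$ at $t=1$ and on $\partial B_{2n}$. The maximum principle in reverse time gives $\rho h\le\mu$. For $\gamma=3/2$ we therefore have
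\begin{equation}\label{eq:adm}
h>0,\qquad\rho h^\gamma\le\mu,\qquad|\cK h/h|^2\le r^2+n^{-2}\qquad\text{on }\overline{B_n}\times[0,1].
\end{equation}

The following notation applies to any smooth $h$ and $\gamma\in\{1,3/2\}$ satisfying \eqref{eq:adm}. Let $\psi=(1-|x|^2/n^2)_+$ and $\zeta=\psi^6$. On $B_n$ define
\[
k=\zeta h,\qquad w=\log k,\qquad V=\cK k/k,\qquad L=\Delta+(\nabla u+\gamma\nabla w)\cdot\nabla,
\]
and extend $k$ by zero outside $B_n$. Write $\av F=\int_{B_n}F\rho k^\gamma\,dx$. Since $\rho k^\gamma\le\zeta\mu$, we have $\av1\le1$. We use the functions of time
\begin{gather*}
I=\av{|\nabla u|^2},\qquad U=\av{|D^2u|^2},\qquad S=\av{V^2+r^2},\\
J=\av{|\nabla w|^2},\qquad H=\av{|D^2w|^2},\qquad Q=\av{|\nabla w|^4},\qquad N=\av{(Lw)^2}+H+Q .
\end{gather*}
Lemma \ref{lem:id} shows that they are bounded for fixed $n$, and provides the relations \eqref{eq:dJ}--\eqref{eq:S} between them.

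For the rest of this proof $\gamma=3/2$. We set $E=\av{(1-k)^2}$ and
\begin{gather*}
\sigma^2=J(1)+E(1)+\int_0^1S\,dt,\qquad
\cY=\int_0^1t^{1/2}\Big(H+Q+\frac Jt\Big)dt,\\
\cU=\int_0^1t^{4/3}U\,dt,\qquad \cN=\int_0^1t^{11/12}N\,dt .
\end{gather*}
All four numbers are finite.

\textbf{Step III: Second derivatives of the cutoff.} For real $y,z$ we have $2y^2-2yz+\frac34z^2\ge\frac16(y^2+z^2)$. Using this in \eqref{eq:dJ} with $y=|D^2w|$ and $z=|\nabla w|^2$ gives
\[
J'\ge\tfrac16(H+Q)-2\Lambda J-5\sqrt{SN}.
\]
The appearance of $Q$ here is the reason for taking $\gamma$ strictly between $1$ and $2$. It follows that
\[
\big(t^{1/2}e^{2\Lambda t}J\big)'\ge t^{1/2}e^{2\Lambda t}\Big(\frac{H+Q}6+\frac J{2t}-5\sqrt{SN}\Big).
\]
Integrating over $(0,1)$ and applying the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:A}
\cY\lesssim\sigma^2+\sigma\sqrt{\cN}.
\end{equation}
By \eqref{eq:boch}, $N\le3(H+Q)+\sqrt{UQ}$. Since $\frac{11}{12}=\frac12(\frac43+\frac12)$, this gives
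\begin{equation}\label{eq:B}
\cN\le3\cY+\sqrt{\cU\cY}.
\end{equation}
In case (ii), \eqref{eq:boch} also gives $N\le3(H+Q)+\kappa J/t$, so $\cN\le(3+\kappa)\cY$. Then \eqref{eq:A} yields
\begin{equation}\label{eq:semi}
\cY+\cN\lesssim\sigma^2\qquad\text{in case (ii)}.
\end{equation}

\textbf{Step IV: Second derivatives of the network.} Let $P=\av{|\nabla u|^4}$. Integration by parts gives $\av{|\nabla u|^2Lu}=-2\av{D^2u(\nabla u,\nabla u)}$. Since $Lu=\Delta u+|\nabla u|^2+\frac32\nabla w\cdot\nabla u$ and $|\Delta u|\le\sqrt d\,|D^2u|$, we get
\[
P\le(\sqrt d+2)\sqrt{UP}+\tfrac32P^{3/4}Q^{1/4}.
\]
Thus $P\lesssim dU+Q$. Consequently $\av{(Lu)^2}\lesssim dU+Q$ and $I\le\sqrt P\lesssim\sqrt{dU+Q}$. We insert these bounds and $2\av{|\nabla u|\,|\nabla(\nabla\cdot f)|}\le\Lambda(d+I)$ into \eqref{eq:dI}, and find
\[
I'+2U\lesssim d+\big(1+\sqrt{S+Q}\big)\sqrt{dU+Q}.
\]
By Young's inequality,
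\begin{align*}
(t^{4/3}I)'+2t^{4/3}U&\le Ct^{4/3}\Big(d+\big(t^{-1}+\sqrt{S+Q}\big)\sqrt{dU+Q}\Big)\\
&\le t^{4/3}U+Cd\,t^{4/3}\big(t^{-2}+S+Q\big).
\end{align*}
The function $t^{4/3}I$ vanishes at $0$ and is nonnegative at $1$, and $t^{-2/3}$ is integrable. Hence
\begin{equation}\label{eq:C}
\cU\lesssim d\,(1+\sigma^2+\cY).
\end{equation}
Estimates \eqref{eq:A} and \eqref{eq:B} and Young's inequality give $\cY\lesssim\sigma^2+\sigma^{4/3}\cU^{1/3}$. Inserting \eqref{eq:C} and using Young's inequality once more, we arrive at
\begin{equation}\label{eq:Y}
\cY\lesssim d^{1/3}\sigma^{4/3}+d^{1/2}\sigma^2 .
\end{equation}

We next bound $\sigma$. At $t=1$ we have $|\nabla\log h|\le|\nabla b|$ on $B_n$, and $k\to e^{-|b|}$ pointwise as $n\to\infty$. By \eqref{eq:zeta} and dominated convergence,
\[
J(1)\le2\int|\nabla b|^2\pi\,dx+o(1),\qquad E(1)\le\int b^2\pi\,dx+o(1).
\]
We combine this with \eqref{eq:S}, the inequality $\int_0^1\sqrt Q\,dt\le\sqrt{2\cY}$, and \eqref{eq:Y}. The result is $\sigma^2\le4\varepsilon^2+o(1)(1+\sigma)$. Since $\varepsilon^2<\delta$,
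\begin{equation}\label{eq:sigma}
\sigma^2\le4\delta\qquad\text{for all large }n.
\end{equation}
In case (i) we may assume $d\delta\le1$, because $\TV\le1$. Then \eqref{eq:Y}, \eqref{eq:C} and \eqref{eq:B} give, in this order,
\begin{equation}\label{eq:final}
\sigma^2+\cY\lesssim d^{1/3}\delta^{2/3}\le1,\qquad\cU\lesssim d,\qquad\cN\lesssim d^{2/3}\delta^{1/3}.
\end{equation}

\textbf{Step V: A common approximate solution.} We first show that $k$ is close to $1$ on average. We have $E=\int\rho\,\Phi(k)\,dx$ with $\Phi(k)=k^{3/2}(1-k)^2$. Integrating the first identity in \eqref{eq:conj} gives
\[
E'=\int_{B_n}\rho\,\big(k\Phi'(k)V+k^2\Phi''(k)|\nabla w|^2+r\Phi(k)\big)\,dx .
\]
For $0<k\le1$ we have $|k\Phi'|+\Phi\lesssim k^{3/2}(1-k)$ and $|k^2\Phi''|\lesssim k^{3/2}$. Hence $|E'|\lesssim J+\sqrt{SE}$. Integrating backwards from $t=1$ and using $\int_0^1J\,dt\le\cY$ and Young's inequality, we get
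\begin{equation}\label{eq:E}
\sup_{[0,1]}E\lesssim\sigma^2+\cY .
\end{equation}

Now let $m=\rho\,\Theta(k)$ with $\Theta(k)=3k^2-2k^3$. By \eqref{eq:conj} and $\cK w=V-|\nabla w|^2$, on $B_n$ we have
\begin{align*}
\FS m&=\rho\,\big(k\Theta'(k)V+k^2\Theta''(k)|\nabla w|^2+r\Theta(k)\big),\\
\FO m&=\rho\,\big(k\Theta'(k)\big(V-Lw+\tfrac12|\nabla w|^2\big)+r\Theta(k)\big),
\end{align*}
and both vanish outside $B_n$. Since $k\Theta'(k)=6k^2(1-k)$ and $\Theta+|k^2\Theta''|\lesssim k^{3/2}$,
\[
\|\FS m\|_{L^1}+\|\FO m\|_{L^1}\lesssim\sqrt S+J+\sqrt{EN}.
\]
We apply Lemma \ref{lem:L1} to both samplers. Using \eqref{eq:E} and $\int_0^1\sqrt N\,dt\le\sqrt{12\cN}$, we obtain
\begin{equation}\label{eq:gap}
\TV(q_0,\mu_0)\lesssim\|\pi-m_1\|_{L^1}+\sigma+\cY+\sqrt{(\sigma^2+\cY)\,\cN}.
\end{equation}
At $t=1$ we have $m_1/\pi=e^{-b}\Theta(k)\le3$, and this ratio converges pointwise to $e^{-b}\Theta(e^{-|b|})$. The function $y\mapsto e^{-y}\Theta(e^{-|y|})$ is Lipschitz on $\R$ and equals $1$ at $0$. By dominated convergence,
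\[
\limsup_{n\to\infty}\|\pi-m_1\|_{L^1}\lesssim\int|b|\,\pi\,dx\le\sqrt\delta .
\]
In case (i), \eqref{eq:sigma} and \eqref{eq:final} bound the other terms in \eqref{eq:gap} by a multiple of
\[
\sqrt\delta+d^{1/3}\delta^{2/3}+\big(d^{1/3}\delta^{2/3}\cdot d^{2/3}\delta^{1/3}\big)^{1/2}\le3\sqrt{d\delta}.
\]
In case (ii) we may assume $\delta\le1$, and \eqref{eq:semi} and \eqref{eq:sigma} bound them by a multiple of $\sqrt\delta$. Letting $n\to\infty$ proves both claims.
\end{proof}

\begin{remark}
For the standard drifts $f=-\beta(t)x$, the true density $p(\cdot,s)$ is a convolution with a Gaussian of variance $v_s\ge cs$. Hence $D^2\log p(\cdot,s)\succeq-v_s^{-1}\mathrm{Id}$ for every data distribution, and the exact potential satisfies the hypothesis of (ii). So does any network whose denoiser $x\mapsto x+v_s\nabla\phi_\theta(x,s)$ is monotone.
\end{remark}

\begin{remark}
Theorem \ref{thm:tv} transfers total variation guarantees from the SDE sampler to the ODE sampler. For any data distribution $p_0$, the triangle inequality gives
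\[
\TV\big(\pO(\cdot,0),p_0\big)\le\TV\big(\pS(\cdot,0),p_0\big)+C\sqrt{d\,\cR(\theta,0)}.
\]
The added term involves neither derivatives of the true score nor a Lipschitz constant of the network.
\end{remark}

\subsection{The ODE-SDE gap in the Wasserstein 2-distance}

\begin{theorem}\label{thm:w2}
Let Assumptions \ref{ass} hold, let $t\in[0,T)$, and suppose that $\cR(\theta,t)<\delta$.
\begin{enumerate}
\item[(i)] If $\pi$ is Gaussian and $\|D^2\phi_\theta\|\le\kappa$ on $\R^d\times[t,T]$, then
\[
W_2\big(\pO(\cdot,t),\pS(\cdot,t)\big)\le C\sqrt\delta,
\]
where $C$ depends only on $t,T,g_{\min},g_{\max},\Lambda,K,\kappa,d$ and $\pi$.
\item[(ii)] If $\int e^{|x|^2/\ell^2}p\,dx\le2$ for both $p=\pO(\cdot,t)$ and $p=\pS(\cdot,t)$, then
\[
W_2\big(\pO(\cdot,t),\pS(\cdot,t)\big)\le C\ell\,(d\delta)^{1/4}\log^{1/2}\Big(2+\frac1{d\delta}\Big),
\]
where $C$ depends only on $T,g_{\min},g_{\max}$ and $\Lambda$.
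\end{enumerate}
\end{theorem}

\begin{proof}
For (i) we normalise as in Step I of the previous proof, and allow constants to depend on the quantities listed in (i).

\textbf{Step I: The score of the SDE sampler.} Take $\gamma=1$ and $h=\mu/\rho$. By \eqref{eq:conj}, $\cK h=-rh$. So \eqref{eq:adm} holds and Lemma \ref{lem:id} applies, with weight $\rho k=\zeta\mu$.

We have $\av{|\nabla w|^2Lw}=-2\av{D^2w(\nabla w,\nabla w)}$ and $Lw=\Delta w+\nabla u\cdot\nabla w+|\nabla w|^2$. Therefore
\[
Q\le(\sqrt d+2)\sqrt{HQ}+\av{|\nabla u|^2|\nabla w|^2}^{1/2}\sqrt Q .
\]
Apply Lemma \ref{lem:lsi} to the functions $\sqrt\zeta\,\partial_iw$, which extend by zero to $C^1_c(\R^d)$, and sum over $i$. With $|\nabla u|\lesssim1+|x|$ and \eqref{eq:zeta}, this gives
\[
\av{|\nabla u|^2|\nabla w|^2}\lesssim J+H+n^{-2}\sqrt Q .
\]
Hence $Q\lesssim H+J+n^{-4}$, and by \eqref{eq:boch} also $N\lesssim H+J+n^{-4}$. Now \eqref{eq:dJ} with $\gamma=1$ yields
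\[
J'\ge2H-2\Lambda J-5\sqrt{SN}\ge H-C(J+S+n^{-4}).
\]
We insert \eqref{eq:S} and absorb the term $n^{-2}\sqrt Q$ by Young's inequality. This leaves
\[
-J'\lesssim J+\int r^2\mu_t\,dx+\omega_n+n^{-4}.
\]
Since $\log h(\cdot,1)=b$, we have $J(1)\le2\int|\nabla b|^2\pi\,dx+o(1)$. Gronwall's inequality and \eqref{eq:eps} give $\sup_{[0,1]}J\lesssim\delta+o(1)$. As $\zeta|\nabla w|^2\to|\nabla\log h|^2$ pointwise, Fatou's lemma shows that
\begin{equation}\label{eq:fisher}
\sup_{t\in[0,1]}\int|\nabla\log h|^2\mu_t\,dx\lesssim\delta .
\end{equation}

\textbf{Step II: Coupling.} The equation $\FS\mu=0$ can be written as $\partial_t\mu+\nabla\cdot(v\mu)=0$ with $v=f-\nabla u+\nabla\log h$. By \eqref{eq:fisher} and linear growth, $\int_0^1\!\int|v|^2\mu\,dx\,dt<\infty$. For a narrowly continuous solution of the continuity equation with this property, the superposition principle \cite[Theorem 8.2.1]{AGS} provides a random absolutely continuous curve $Z$ with $Z_t\sim\mu_t$ for all $t$ and $\dot Z_t=v(Z_t,t)$ for almost every $t$.

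Let $X$ solve $\dot X_t=(f-\nabla u)(X_t,t)$ with $X_1=Z_1$, so that $X_0\sim q_0$. Gronwall's inequality gives
\[
|X_0-Z_0|\le e^{\Lambda+\kappa}\int_0^1|\nabla\log h(Z_t,t)|\,dt .
\]
By \eqref{eq:fisher}, $\mathbb E|X_0-Z_0|^2\lesssim\delta$, which proves (i).

\textbf{Step III: Proof of (ii).} We return to the original variables. Let $p$ and $q$ be the two densities and let $\eta=\|p-q\|_{L^1}$, which we may assume is positive. A coupling that leaves the common mass $\min(p,q)$ in place gives $W_2^2(p,q)\le2\int|x|^2|p-q|\,dx$. By Jensen's inequality for the probability density $|p-q|/\eta$,
\[
\int|x|^2|p-q|\,dx\le\eta\,\ell^2\log\Big(\frac1\eta\int e^{|x|^2/\ell^2}|p-q|\,dx\Big)\le\ell^2\,\eta\log\frac8\eta .
\]
The right-hand side increases with $\eta\in(0,2]$, and $\eta\le\min(2,C\sqrt{d\delta})$ by Theorem \ref{thm:tv}(i). This proves (ii).
\end{proof}

\section{Examples and optimality of the rates}\label{sec:examples}

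\begin{theorem}\label{thm:sharp}
Let $T=1$ and $g=\sqrt2$. There are two families of models, indexed by small $\eta>0$, which satisfy Assumptions \ref{ass} with $b_\theta=0$ and $\cR(\theta,0)\le C\eta^2$, and have the following properties at time $0$. The constants $c,C>0$ do not depend on $\eta$.
\begin{enumerate}
\item[(i)] In the first family $d$ is arbitrary, $f=-x$, $\pi$ is standard Gaussian, $K=3$ and $\|D^2\phi_\theta\|\le2$. Both $\TV(\pO,\pS)$ and $W_2(\pO,\pS)$ are at least $c\eta$.
\item[(ii)] In the second family $d=1$, $f=0$, and the tail condition of Theorem \ref{thm:w2}(ii) holds with $\ell=2$. Moreover $W_2(\pO,\pS)\ge c\sqrt\eta$.
\end{enumerate}
Hence none of the exponents of $\delta$ in Theorems \ref{thm:tv} and \ref{thm:w2} can be increased.
\end{theorem}

\begin{proof}
(i) Let $\tau=1-t$ and $\phi_\theta=\log\pi-\frac12\eta\tau|x|^2$. Then
\[
r_\theta=\eta\big(\tfrac12-\tau-\eta\tau^2\big)|x|^2+d\eta\tau .
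\]
The ODE and SDE laws are centred Gaussians with covariances $\alpha(\tau)\mathrm{Id}$ and $\beta(\tau)\mathrm{Id}$, where
\[
\alpha'=-2\eta\tau\alpha,\qquad\beta'=2-2(1+2\eta\tau)\beta,\qquad\alpha(0)=\beta(0)=1 .
\]
Thus $\alpha=e^{-\eta\tau^2}$ and $\beta=1+\eta(1-2\tau-e^{-2\tau})+O(\eta^2)$. It follows that $\cR\le C\eta^2$ and $\alpha(1)-\beta(1)=e^{-2}\eta+O(\eta^2)$. The Wasserstein distance equals $\sqrt d\,|\alpha(1)^{1/2}-\beta(1)^{1/2}|\ge c\eta$. The probabilities of the set $\{|x_1|\le1\}$ also differ by at least $c\eta$.

(ii) We make the two samplers give different weights to two separated modes. Let $\rho^*_t$ be the equal mixture of the Gaussians with means $\pm1$ and variance $2t+\eta$. It solves the heat equation, and we set $\pi=\rho_1^*$. Fix a nonzero $\chi\ge0$ in $C_c^\infty((\frac12,1))$, and a function $\xi$ whose derivative is nonzero, nonnegative and in $C_c^\infty((1,2))$. Put
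\[
\phi_\theta(x,t)=\log\rho^*_t(x)+\eta\,\chi(t)\,\xi(x).
\]
Then
\[
r_\theta=\eta\chi'\xi-\eta\chi\,(\xi''+2\xi'\partial_x\log\rho^*)-(\eta\chi\xi')^2
\]
is bounded by $C\eta$, so $\cR\le C\eta^2$. As before, write $q$ and $\mu$ for the ODE and SDE densities.

The ODE drift vanishes at $x=0$, so $q_0((0,\infty))=\frac12$. Along ODE trajectories $\log q-\phi_\theta$ has derivative $-r_\theta$, so $q_0\le e^{C\eta}\rho_0^*$.

The SDE drift differs by at most $C\eta$ from that of the exact reverse SDE, whose marginals are $\rho_t^*$. By Girsanov's theorem, the relative density of the two path laws has second moment at most $e^{C\eta^2}$. Therefore
\begin{equation}\label{eq:chi}
\int(\mu_t/\rho_t^*-1)^2\rho_t^*\,dx\le C\eta^2\qquad\text{for all }t\in[0,1].
\end{equation}
As $\eta\to0$, the integral $\int e^{x^2/4}\rho_0^*\,dx$ tends to $e^{1/4}<2$ and $\int e^{x^2/2}\rho_0^*\,dx$ stays bounded. The tail condition with $\ell=2$ follows for $q_0$ from its pointwise bound, and for $\mu_0$ from \eqref{eq:chi} and the Cauchy--Schwarz inequality.

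Let $G(x,t)=(1+e^{-2x/(2t+\eta)})^{-1}$ be the fraction of $\rho^*_t(x)$ contributed by the right-hand mode. As a ratio of solutions of the heat equation, it satisfies $\partial_tG=\partial_x^2G+2\,\partial_x\log\rho^*\,\partial_xG$. It\^o's formula along the SDE sampler gives
\[
\int G(\cdot,0)\,\mu_0\,dx=\frac12+2\eta\int_0^1\chi(t)\int\xi'\,\partial_xG\,\mu_t\,dx\,dt\ge\frac12+c\eta .
\]
For the inequality, note that $\partial_xG$ and $\rho^*$ are bounded above and below by positive constants on $[1,2]\times[\frac12,1]$. By \eqref{eq:chi}, replacing $\mu_t$ by $\rho_t^*$ changes the inner integral by $O(\eta)$.

We have $G(x,0)\le e^{-1/\eta}$ for $x\le-\frac12$. By \eqref{eq:chi}, we also have $\mu_0((-\frac12,\frac12))\le C\rho_0^*((-\frac12,\frac12))^{1/2}=o(\eta)$. Hence $\mu_0([\frac12,\infty))\ge\frac12+\frac c2\eta$ for small $\eta$. Since $q_0((-\infty,0])=\frac12$, every coupling moves mass at least $c\eta/2$ over a distance of at least $\frac12$. Thus $W_2^2(q_0,\mu_0)\ge c\eta/8$.
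\end{proof}

\begin{remark}
In the first family, $\log\pS-\phi_\theta$ is radial and vanishes at $t=1$. It and its time derivative are $O(\eta)$ on bounded sets. Let $\Omega$ be a centred ball, and add to $\phi_\theta$ the value of this difference on $\partial\Omega$, which is a function of time. The resulting unnormalised potential has the same samplers, satisfies the terminal and boundary conditions of \cite[Theorem 1]{Dev}, and has $\tilde R=O(\eta^2)$. So a bound $W_2\le C\tilde R$ cannot hold with a single constant along this family.
\end{remark}

\section{Conclusions}

The variance of the log-Fokker--Planck residual under the SDE sampler controls the ODE-SDE gap in total variation, uniformly over smooth potential models whose scores grow at most linearly. The rate in the residual is optimal. In the Wasserstein 2-distance the optimal exponent is $1/2$ for uniformly Lipschitz scores with a Gaussian prior, and $1/4$ when only the tails are controlled. These results suggest evaluating the regulariser of \cite{Dev} on SDE samples and centring it at each time. We have not tested this numerically.

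We do not know whether the factor $\sqrt d$ in Theorem \ref{thm:tv}(i) or the logarithm in Theorem \ref{thm:w2}(ii) is necessary. Our proofs use that the learned score is a gradient, and they do not cover time discretisation.

\appendix

Throughout the appendices we use the normalisation and notation from Steps I and II of the proof of Theorem \ref{thm:tv}.

\section{$L^1$ stability of the mean-field equations}

\begin{lemma}\label{lem:L1}
Let $(\mathcal F,p)$ be $(\FS,\mu)$ or $(\FO,q)$. For every compactly supported $m\in C^2(\R^d\times[0,1])$,
\[
\|p_0-m_0\|_{L^1}\le\|\pi-m_1\|_{L^1}+\int_0^1\|\mathcal Fm(\cdot,t)\|_{L^1}\,dt .
\]
\end{lemma}

\begin{proof}
In reverse time $\tau=1-t$, the function $z=p-m$ solves $\partial_\tau z=\lambda\Delta z+\nabla\cdot(vz)+\mathcal Fm$. Here $\lambda\in\{0,1\}$, and $v$ is smooth with linear growth. For $\eta>0$ the function $z_\eta=(z^2+\eta^2)^{1/2}$ satisfies
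\[
\partial_\tau z_\eta\le\lambda\Delta z_\eta+\nabla\cdot(vz_\eta)+|\mathcal Fm|+\eta\,|\nabla\cdot v| .
\]
Multiply by $\chi_j=\chi(\cdot/j)$, where $\chi\in C_c^\infty(B_2;[0,1])$ equals $1$ on $B_1$. Integrate by parts and let $\eta\to0$. This gives the claim with $\int\chi_j|p_0-m_0|\,dx$ on the left, up to the error
\[
\int_0^1\!\!\int|z|\,\big(|\Delta\chi_j|+|v|\,|\nabla\chi_j|\big)\,dx\,d\tau .
\]
The bracket is bounded uniformly in $j\ge1$ and vanishes on $B_j$, and $z$ is integrable. So the error tends to zero as $j\to\infty$.
\end{proof}

\section{Weighted Fisher information identities}

\begin{lemma}\label{lem:id}
Let $\gamma\in\{1,3/2\}$ and let $h$ be smooth and satisfy \eqref{eq:adm}. Then $I,U,S,J,H,Q,N$ are bounded on $[0,1]$, and
\begin{align}
J'&=\av{2|D^2w|^2+4(\gamma-1)D^2w(\nabla w,\nabla w)+\gamma(\gamma-1)|\nabla w|^4}\notag\\
&\qquad-2\av{Df(\nabla w,\nabla w)}-2\av{V\,Lw}+\av{(\gamma V+r)|\nabla w|^2},\label{eq:dJ}\\
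I'&=-2U-2\av{Df(\nabla u,\nabla u)+\nabla u\cdot\nabla(\nabla\cdot f)}-2\av{r\,Lu}\notag\\
&\qquad+\av{\big(\gamma(\gamma-1)|\nabla w|^2+\gamma V+r\big)|\nabla u|^2},\label{eq:dI}\\
N&\le3(H+Q)-\av{D^2u(\nabla w,\nabla w)}.\label{eq:boch}
\end{align}
Moreover, there are an absolute constant $C$ and functions $\omega_n(t)\ge0$ with $\int_0^1\omega_n\,dt\to0$ as $n\to\infty$, such that
\begin{gather}
\av{|\nabla\log\zeta|^4}\le Cn^{-4},\label{eq:zeta}\\
S\le4\int r^2\mu_t\,dx+\omega_n+Cn^{-2}\sqrt Q .\label{eq:S}
\end{gather}
\end{lemma}

\begin{proof}
Fix $n$. Near $\partial B_n$ the weight $\rho k^\gamma$ is $O(\psi^6)$. Spatial derivatives of $w$ of order $j\ge1$ are $O(\psi^{-j})$, and $\partial_tw$ is smooth up to the boundary. Hence $V=O(\psi^{-2})$ and $\nabla V=O(\psi^{-3})$. Every expression inside $\av\cdot$ in this paper is $O(\psi^{-4})$, and every boundary flux is $O(\psi^3)$. So all the integrals are bounded, and integration by parts produces no boundary terms. In particular, for the functions used here,
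\begin{equation}\label{eq:ibp}
\av{\nabla F\cdot\nabla G}=-\av{F\,LG},\qquad\av{LG}=0 .
\end{equation}
We have $\cK w=V-|\nabla w|^2$. Integrating the first identity in \eqref{eq:conj} with $G=k^\gamma F$ therefore gives
\begin{equation}\label{eq:star}
\frac d{dt}\av F=\av{\cK F+2\gamma\nabla w\cdot\nabla F+\big(\gamma(\gamma-1)|\nabla w|^2+\gamma V+r\big)F}.
\end{equation}

For $F=|\nabla w|^2$ we have $\nabla w\cdot\nabla F=2D^2w(\nabla w,\nabla w)$ and
\[
\cK F=2|D^2w|^2+2\nabla w\cdot\nabla(V-F)-2Df(\nabla w,\nabla w).
\]
Together with \eqref{eq:ibp} and \eqref{eq:star}, this proves \eqref{eq:dJ}.

For $F=|\nabla u|^2$ we differentiate the equation $\partial_tu+f\cdot\nabla u=\Delta u+F-\nabla\cdot f+r$ and use $2\nabla u\cdot\nabla\Delta u=\Delta F-2|D^2u|^2$. This gives
\[
\cK F+2\gamma\nabla w\cdot\nabla F=2LF-2|D^2u|^2-2Df(\nabla u,\nabla u)+2\nabla u\cdot\nabla(r-\nabla\cdot f),
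\]
and \eqref{eq:dI} follows in the same way.

Bochner's formula reads
\[
\tfrac12L|\nabla w|^2=|D^2w|^2+\nabla w\cdot\nabla Lw-(D^2u+\gamma D^2w)(\nabla w,\nabla w).
\]
By \eqref{eq:ibp} it gives $\av{(Lw)^2}\le H+\gamma\sqrt{HQ}-\av{D^2u(\nabla w,\nabla w)}$, which implies \eqref{eq:boch}.

Estimate \eqref{eq:zeta} follows from $|\nabla\log\zeta|\le12/(n\psi)$ and $\rho k^\gamma\le\psi^6\mu$. Finally,
\[
V=\frac{\cK h}h+e_n+2\nabla\log\zeta\cdot\nabla w,\qquad\text{where}\quad e_n=\frac{\cK\zeta}\zeta-2|\nabla\log\zeta|^2 .
\]
Squaring and using \eqref{eq:adm} and \eqref{eq:zeta} gives \eqref{eq:S} with $\omega_n=3n^{-2}+3\int_{B_n}\psi^6e_n^2\,\mu_t\,dx$. On $B_n$ we have $\psi^3|e_n|\le C'(1+|x|^2)/n^2\le2C'$, with $C'$ depending only on $d$ and the growth constant of $f$. Hence $\int_0^1\omega_n\,dt\to0$ by dominated convergence.
\end{proof}

\section{A weighted moment inequality for the SDE sampler}

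\begin{lemma}\label{lem:lsi}
Under the hypotheses of Theorem \ref{thm:w2}(i) there is a constant $C$, depending only on the quantities listed there, such that for all $t\in[0,1]$ and $F\in C_c^1(\R^d)$,
\[
\int|x|^2F^2\mu_t\,dx\le C\int\big(F^2+|\nabla F|^2\big)\mu_t\,dx .
\]
\end{lemma}

\begin{proof}
Say that a law $p$ has logarithmic Sobolev constant $c$ if
\[
\operatorname{Ent}_p(F^2):=\int F^2\log\frac{F^2}{\int F^2\,dp}\,dp\le2c\int|\nabla F|^2\,dp .
\]
We use three standard facts \cite[Chapter 5]{BGL}. A Gaussian with covariance $\Sigma$ has constant $\|\Sigma\|$. Pushing forward by a $\lambda$-Lipschitz map multiplies the constant by at most $\lambda^2$. By tensorisation, constants add under convolution.

The drift of the SDE sampler is Lipschitz with constant $\lambda=\Lambda+2\kappa$. An Euler--Maruyama step of length $\eta$ therefore changes the constant $c$ to at most $(1+\lambda\eta)^2c+2\eta$. All iterates up to time $1$ have constant at most $c_*=e^{2\lambda}(\|\Sigma\|+2)$, where $\Sigma$ is the covariance of $\pi$. The scheme converges in law, so $\mu_t$ satisfies the inequality with constant $c_*$ for $F\in C_c^1$.

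By linear growth and Gronwall's inequality, the sampler satisfies $\sup_t|x_t|\le C(1+|x_1|+\sup_{\tau\le1}|W_\tau|)$, where $x_1\sim\pi$ and $W$ is its driving Brownian motion. Hence $\int e^{\alpha|x|^2}\mu_t\,dx\le2$ for all $t$, for some $\alpha>0$ with the same dependence as $C$. The variational formula for the entropy now gives
\[
\alpha\int|x|^2F^2\mu_t\,dx\le\operatorname{Ent}_{\mu_t}(F^2)+\log2\int F^2\mu_t\,dx\le\int\big(2c_*|\nabla F|^2+F^2\big)\mu_t\,dx .\qedhere
\]
\end{proof}

\end{document}
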